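# Underdetermined Post-Nonlinear Mixtures: Identifiability from Two Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a post-nonlinear mixture, $K$ sources are mixed linearly and each of the $M$ outputs passes through an unknown invertible distortion. Linear mixtures of independent sources remain identifiable when $K>M$. For post-nonlinear mixtures, the corresponding question has, to our knowledge, been answered only under sparsity assumptions. We settle it for sensors that add Gaussian noise of unknown, arbitrarily small variance before the distortion. If each source reaches at least two channels, the distortion of a channel is identifiable up to an affine map *if and only if* that channel is not independent of the others. This holds for every $M\ge 2$, every $K$ and all source distributions. For arbitrarily dependent sources, $K+1$ channels in general position suffice and $K$ channels do not, whereas the existing noisy theory uses $2K+1$. The proofs use entire functions, with sensor noise resembling the view-specific component in the multiview argument of Lyu and Fu.

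**Index Terms.** Blind source separation, post-nonlinear mixture, overcomplete ICA, identifiability, entire functions.

## I. Introduction

Blind source separation seeks the mechanism behind observed mixtures without any training signal. Sources often outnumber sensors, and sensors are seldom linear. Each difficulty is well understood in isolation. For linear mixtures of independent non-Gaussian sources, two channels determine any number of mixing directions [1], [2]. For square, noiseless mixtures, unknown channel-wise distortions can be removed under regularity conditions [3], [4].

Much less is known when the two difficulties occur together. The proofs for square mixtures invert the mixing matrix and factorize a density. The proofs for underdetermined mixtures factorize a characteristic function, and an unknown distortion destroys this factorization. Noise raises the same obstacle, because $M$ noise terms act as $M$ additional sources.

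Lyu and Fu [5] found a route to nonlinearity removal that needs neither factorization. They observe two views with shared and view-specific components. The view-specific components, normally regarded as interference, allow one view to move while the other stays fixed. Differentiating a matching equation along such directions eliminates its terms until only affine solutions remain.

Their result concerns noiseless views, each with at least as many channels as latent components. Yet a single noisy channel also has a shared part, its signal, and a view-specific part, its noise. Can the remaining channels act as a second view and calibrate it, however many sources there are?

**Contributions.** We show that they can.

- **A criterion free of source assumptions.** It is enough to ask that the corrected data contain independent Gaussian noise. For any signal distribution, this removes the distortions outside an explicit exceptional class (Theorem 1).
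- **Any number of independent sources.** Under a standard mixing condition, a channel is exceptional only if it is independent of the others (Theorem 2). The shared sources need no density, moments or sparsity, and the distortions need not be differentiable.
- **Dependent sources.** One redundant channel suffices for all source distributions, and this is sharp. Nonnegative or bounded signals need no redundancy (Theorem 3 and Proposition 1).

**Notation.** The vector $\mathbf x_{-m}$ is $\mathbf x$ without its $m$th entry, and $\overset d=$ denotes equality in law. We write $\Phi$ for the standard normal distribution function and $\|\nu\|$ for the total variation norm. The order of an entire function $G$ is $\rho(G)=\limsup_{r\to\infty}\log\log\max_{|w|=r}|G(w)|/\log r$. Polynomials, including constants, have order zero. Constant sources count as Gaussian. The constant $C$ may change between lines.

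## II. Background

### A. Linear Mixtures

Let $\mathbf x=\mathbf A\mathbf s$, where $\mathbf A=[\mathbf a_1,\dots,\mathbf a_K]$ and the $s_k$ are independent. Near the origin, the log-characteristic function of $\mathbf x$ is a sum of ridge functions $\psi_k(\mathbf a_k^\top\mathbf t)$. A finite difference orthogonal to $\mathbf a_k$ deletes the $k$th term. This device of Darmois and Skitovich works for every $K$ [1], [2]. See [6] for recent refinements.

### B. Post-Nonlinear Mixtures

The post-nonlinear (PNL) model is $\mathbf y=\mathbf g(\mathbf A\mathbf s)$, with $\mathbf g$ acting entrywise. Its identifiability has been studied for independent sources with $M=K$ [3], [4], for multiple views [5], and for dependent sources with $M>K$ [7]. Theis and Amari [8] treat $K>M$ by assuming sources so sparse that $\mathbf A\mathbf s$ lies on a union of proper subspaces. These results are all noiseless. Freyberger [9] allows independent noise before the distortion, with $M\ge 2K+1$ and further regularity conditions.

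## III. Proposed Approach

### A. A Noisy Post-Nonlinear Model

Let $M\ge2$ and
$$
y_m=g_m(x_m),\qquad \mathbf x=\mathbf z+\mathbf e,\qquad \mathbf z=\mathbf A\mathbf s,\qquad \mathbf A\in\mathbb R^{M\times K}. \tag{1}
$$
Each $g_m:\mathbb R\to\mathbb R$ is continuous and injective. The noises $e_m\sim\mathcal N(0,\sigma_m^2)$, with $\sigma_m>0$, are independent of each other and of $\mathbf s$. Only the law of $\mathbf y$ is known.

### B. Proposed Formulation

Consider the problem
$$
\begin{aligned}
\text{find}\quad& \text{continuous injective } f_m:g_m(\mathbb R)\to\mathbb R,\quad m=1,\dots,M,\\
\text{such that}\quad& \mathbf f(\mathbf y)\overset d=\tilde{\mathbf z}+\tilde{\mathbf e}.
\end{aligned}\tag{2}
$$
Here $\tilde{\mathbf z}$ may be *any* random vector. The vector $\tilde{\mathbf e}$ is independent of it and has independent $\mathcal N(0,\tilde\sigma_m^2)$ entries, for some $\tilde\sigma_m>0$.

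The inverse distortions of every model (1) that explains the data solve (2). Identifiability therefore follows if $h_m=f_m\circ g_m$ is affine for every solution.

### C. Nonlinearity Removal

Regard channel $m$ as one view and the remaining channels as the other. For Borel sets $B\subset\mathbb R^{M-1}$, put
$$
F_B(x)=\mathbb P(x_m\le x,\ \mathbf x_{-m}\in B).
$$
Let $\tilde{\mathbf x}=\tilde{\mathbf z}+\tilde{\mathbf e}$ and $\tilde F_B(x)=\mathbb P(\tilde x_m\le x,\ \tilde{\mathbf x}_{-m}\in\mathbf h_{-m}(B))$. After a sign change, $h_m$ is increasing, and (2) gives the matching equation
$$
F_B(x)=\tilde F_B(h_m(x))\qquad\text{for all }x\text{ and }B. \tag{3}
$$
As in [5], the view-specific component lets $x$ vary while the second view is held fixed. Because that component is Gaussian, $F_B$ and $\tilde F_B$ extend to the whole complex plane. Only one obstruction survives this extension.

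**Definition 1 (Exceptional Channel).** Channel $m$ is *exceptional* if there are an entire function $\omega$ and entire functions $G_B$ of order zero such that $F_B=G_B\circ\omega$ for every $B$.

A channel independent of the others is exceptional: take $\omega(x)=\mathbb P(x_m\le x)$ and linear $G_B$.

**Theorem 1 (Arbitrary Signals).** *Under (1):*

*(a) If channel $m$ is not exceptional, then $h_m$ is affine for every solution of (2).*

*(b) If channel $m$ is exceptional, there is $C<\infty$ such that, for all Borel sets $I$ and $B$,*
$$
\mathbb P(x_m\in I,\ \mathbf x_{-m}\in B)\le C\,\mathbb P(x_m\in I)\,\mathbb P(\mathbf x_{-m}\in B). \tag{4}
$$

*Proof:* See Appendix A. ∎

Inequality (4) holds for $\mathbf x$ exactly when it holds for $\mathbf y$. So an unbounded copula density between two observed channels already certifies that both distortions are identifiable. Our main result shows that, for independent sources, any dependence at all is enough.

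**Theorem 2 (Nonlinearity Removal).** *Let $s_1,\dots,s_K$ be independent. Suppose that each source entering channel $m$ either enters another channel too, or satisfies $\mathbb E e^{\lambda s_k}<\infty$ for all real $\lambda$. Then $h_m$ is affine for every solution of (2) if and only if $y_m$ is not independent of $\mathbf y_{-m}$.*

*Proof:* See Appendix B. ∎

Suppose that $\mathbf A$ has no zero entry and at least one source is non-Gaussian. The Darmois–Skitovich theorem [1] says that a source entering two independent linear forms is Gaussian. Every pair of channels is therefore dependent, and all distortions are identifiable, even for $M=2$.

*Remark 1.* Theorem 2 also covers Gaussian noise with an unknown nonsingular covariance. Such noise is the sum of weak white noise and finitely many Gaussian sources.

Independence of the sources can be traded for redundancy or for a one-sided bound.

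**Theorem 3 (Dependent Sources).** *Under (1), $h_m$ is affine for every solution of (2) in each of the following cases:*

*(a) $z_m$ is nonconstant and is almost surely a Borel function of $\mathbf z_{-m}$.*

*(b) $z_m$ is bounded above or below, and is not independent of $\mathbf z_{-m}$.*

*Proof:* See Appendix C. ∎

Case (a) covers every nonconstant $z_m$ when $M\ge K+1$ and any $K$ rows of $\mathbf A$ are linearly independent. Case (b) covers nonnegative mixtures for every $K$. The next result shows that neither the channel count nor the noise assumption can simply be dropped.

**Proposition 1.** *(a) For every $M=K\ge2$ and every invertible $\mathbf A$, there is a law of $\mathbf s$ for which all pairs of channels are dependent and (2) has a solution with no affine $h_m$.*

*(b) Theorem 2 is false if uniform noise replaces Gaussian noise in (1) and (2), even when $\tilde{\mathbf z}$ must be a linear mixture of independent sources.*

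*Proof:* See Appendix D. ∎

Once the distortions are removed, linear theory identifies the mixing system.

**Corollary 1 (Mixing System Identifiability).** *Let $\mathbf f$ solve (2) with $\tilde{\mathbf z}=\tilde{\mathbf A}\tilde{\mathbf s}$. In both settings below, $\mathbf h(\mathbf x)=\mathbf D\mathbf x+\mathbf d$ with $\mathbf D$ diagonal and invertible.*

*(a) Let Theorem 2 apply to every channel, with no channel independent of the rest. Let $\tilde{\mathbf s}$ have finitely many independent entries, and let each of $\mathbf A,\tilde{\mathbf A}$ have nonzero, pairwise nonparallel columns. Then the columns of $\mathbf D\mathbf A$ and $\tilde{\mathbf A}$ that carry non-Gaussian sources agree up to order and scale.*

*(b) Let $M\ge K+1$, let any $K$ rows of $\mathbf A$ be linearly independent, and let no nontrivial linear combination of the sources be Gaussian. If $\tilde{\mathbf A}$ has $K$ columns, then $\operatorname{range}\tilde{\mathbf A}=\operatorname{range}\mathbf D\mathbf A$, $\tilde\sigma_m=|D_{mm}|\sigma_m$, and $\tilde{\mathbf z}\overset d=\mathbf D\mathbf z+\mathbf d$.*

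*Proof:* See Appendix E. ∎

### D. Related Works

Two ideas from [5] are relevant: a view-specific component makes a matching equation rigid, and ridge terms are eliminated along directions that leave them fixed. The first has an analogue in Theorem 1. The second, in the finite-difference form of Darmois and Skitovich, completes Theorem 2.

The closest noisy result is [9]. It permits more general noise laws, but its $2K+1$ channels exclude square and underdetermined mixtures. The multiview results in [10], [11] allow general nonlinear mixing but need views at least as rich as the latent variable, which a scalar channel is not. Gassiat, Le Corff and Lehéricy [12] also combine dependence between two blocks with growth bounds for entire functions. Their unknown is the noise law, and their model has no distortion.

The surface in Appendix A is Weierstrass's analytic configuration [13], formed for a family of functions. Common right factors of entire functions are studied in [14]. Proposition 1(a) uses a copula of Farlie–Gumbel–Morgenstern type.

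## IV. Conclusion

Gaussian noise ahead of a sensor nonlinearity makes that nonlinearity identifiable from its dependence on other sensors. Two channels suffice for any number of independent sources, and $K+1$ suffice for arbitrarily dependent ones.

These are statements about the exact data distribution. Since the proofs use analytic continuation, they give no estimation rate. Theorem 2 also leaves open the case where a source confined to one channel has exponential or heavier tails.

## Appendix A: Proof of Theorem 1

We use two classical theorems on nonconstant entire functions.

- **Pólya [15].** If $G\circ\omega$ has finite order, then $\omega$ is a polynomial or $\rho(G)=0$.
- **Denjoy–Carleman–Ahlfors [16].** $G$ has at most $2\rho(G)$ distinct finite asymptotic values, that is, finite limits along paths to infinity.

Throughout Appendices A–C, fix $m$ and rescale so that $\sigma_m=\tilde\sigma_m=1$. For a finite complex measure $\nu$ on $\mathbb R$, define the entire functions
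$$
F_\nu(\zeta)=\int\Phi(\zeta-z)\,\nu(dz),\qquad p_\nu=F_\nu'.
$$
Since $|\Phi'(x+i\eta)|=e^{\eta^2/2}\Phi'(x)$,
$$
|F_\nu(x+i\eta)-F_\nu(x)|\le|\eta|e^{\eta^2/2}p_{|\nu|}(x),\qquad |F_\nu(x+i\eta)|\le\|\nu\|\big(1+|\eta|e^{\eta^2/2}\big). \tag{5}
$$
We have $F_B=F_{\nu_B}$ with $\nu_B=\mathbb P(z_m\in\cdot\,,\ \mathbf x_{-m}\in B)$. Hence $F_B$, and likewise $\tilde F_B$, is entire of order at most $2$.

We omit the subscript when $B=\mathbb R^{M-1}$, so $p>0$ is the density of $x_m$. By (3), $h=h_m=\tilde F^{-1}\circ F$ is real analytic with $h'>0$.

**Lemma 1.** *There are entire functions $\omega,\tilde\omega,G_B$ such that $F_B=G_B\circ\omega$ and $\tilde F_B=G_B\circ\tilde\omega$ for all $B$, and $\omega=\tilde\omega\circ h$ on $\mathbb R$.*

*Proof:* A *germ* will mean a family $\varphi=(\varphi_B)_B$, holomorphic on a common disc about $0$, whose component $\varphi_*$ for $B=\mathbb R^{M-1}$ is nonconstant. It is *primitive* if $u\mapsto\varphi(u)$ is injective near $0$. Two primitive germs are *equivalent* if they differ by a local biholomorphism fixing $0$.

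*Step 1: Every germ $\psi$ equals $\varphi\circ\theta$, with $\theta$ holomorphic, $\theta(0)=0$, and $\varphi$ primitive and unique up to equivalence.* Choose the local parameter so that $\psi_*(u)=c+u^n$. The $n$th roots of unity $\xi$ with $\psi(\xi u)\equiv\psi(u)$ form a group of some order $r$, so $\psi(u)=\varphi(u^r)$. For each other $n$th root $\xi$, some component satisfies $\psi_B(\xi u)\ne\psi_B(u)$ for all small $u\neq0$. Thus $\psi(u)=\psi(v)$ forces $u^r=v^r$ near $0$, and $\varphi$ is primitive.

If $\varphi_1\circ\theta_1=\varphi_2\circ\theta_2$ with both $\varphi_i$ primitive, then $\theta_1$ and $\theta_2$ have the same fibres near $0$. So $\theta_2=\beta\circ\theta_1$ with $\beta$ injective. This $\beta$ is continuous because $\theta_1$ is open, and it is holomorphic away from $0$. It is therefore a local biholomorphism.

*Step 2: The set $S$ of equivalence classes is a union of Riemann surfaces.* On a disc where $\varphi$ is injective, the map $u\mapsto[\varphi(u+\cdot)]$ is injective. Use these maps as local parametrizations. By the definition of equivalence, overlaps are open and transitions are holomorphic. The functions $G_B([\varphi])=\varphi_B(0)$ are holomorphic.

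To check that $S$ is Hausdorff, suppose that $[\varphi]$ and $[\psi]$ have no disjoint neighborhoods. Then $\varphi(u_j)=\psi(v_j)$ for some $u_j,v_j\to0$ with $u_j\ne0$. Normalize $\varphi_*=c+u^n$ and $\psi_*=c+v^{l}$, and write $u_j=\tau_j^{l}$. Along a subsequence, $v_j=\xi\tau_j^n$ for a fixed root of unity $\xi$. The identity theorem gives $\varphi(\tau^{l})\equiv\psi(\xi\tau^n)$, so $[\varphi]=[\psi]$ by Step 1.

*Step 3: Uniformization.* Let $\omega(\zeta)\in S$ be the class of the primitive factor of $(F_B(\zeta+\cdot))_B$, and define $\tilde\omega$ likewise. Locally these maps are given by the $\theta$ of Step 1, so they are holomorphic and nonconstant. They satisfy $F_B=G_B\circ\omega$ and $\tilde F_B=G_B\circ\tilde\omega$. Equation (3) extends to a complex neighborhood of each real point, so $\omega=\tilde\omega\circ h$ on $\mathbb R$.

Both maps therefore take values in one component of $S$. This component is noncompact, since $G$ is nonconstant on it. Its universal cover is not the disc, since $\omega$ would lift to a bounded nonconstant entire function. So the cover is $\mathbb C$. Pull back the $G_B$, and choose lifts of $\omega,\tilde\omega$ with $\omega(0)=\tilde\omega(h(0))$. Uniqueness of path lifting gives $\omega=\tilde\omega\circ h$ on $\mathbb R$. ∎

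*Proof of (a).* Suppose that $\omega$ is a polynomial. Along the two ends of $\omega(\mathbb R)$, $G$ has the asymptotic values $0$ and $1$, so $\rho(G)\ge1$. Since $\rho(G)\deg\omega=\rho(F)\le2$, the degree is at most $2$. Degree $2$ would give $F(c-x)=F(x)$ for some $c\in\mathbb C$. By (5), the two sides tend to $0$ and $1$ as $x\to+\infty$, which is impossible. So $\omega$ is affine. The same reasoning applies to $\tilde\omega$.

If $\rho(G)>0$, Pólya's theorem makes both $\omega$ and $\tilde\omega$ polynomials. They are then affine, and so is $h$. If $\rho(G)=0$, the preceding paragraph shows that $\omega$ is not a polynomial. Pólya's theorem then gives $\rho(G_B)=0$ for all $B$, so the channel is exceptional. ∎

Let $\mathcal V$ be the closed complex linear span of the $\nu_B$ in total variation. It contains $\mathbb E[u(\mathbf x_{-m});\,z_m\in\cdot\,]$ for every bounded Borel function $u$.

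**Lemma 2.** *Suppose that channel $m$ is exceptional.*

*(i) $\omega(x)$ has finite limits $w_\pm$ as $x\to\pm\infty$, and $w_\pm\notin\omega(\mathbb R)$.*

*(ii) For $\nu\in\mathcal V$, we have $F_\nu=G_\nu\circ\omega$ with $G_\nu$ entire. The function $\chi_\nu=G_\nu'/G'$ is holomorphic at $w_\pm$. On $\mathbb R$,*
$$
p_\nu/p=\chi_\nu\circ\omega,\qquad |p_\nu|\le C\|\nu\|\,p, \tag{6}
$$
*with $C$ independent of $\nu$.*

*(iii) If $\nu\in\mathcal V$ is positive and nonzero, then for some $n\ge1$ we have $|\omega(x)-w_+|^n=O\big(\nu(\mathbb R)-F_\nu(x)\big)$ as $x\to+\infty$.*

*Proof:* (i) The cluster set of $\omega(x)$ at $+\infty$, taken in the Riemann sphere, is connected. Its finite points lie in the countable set $G^{-1}(1)$, so it is a single point. That point is finite, because a function of order zero has no finite asymptotic value. The case $-\infty$ is the same. Finally, $0<F<1$ on $\mathbb R$, so $w_\pm\notin\omega(\mathbb R)$.

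(ii) First let $\nu$ be a finite combination of the $\nu_B$. By Picard's theorem, every large circle $|w|=R$ lies in $\omega(\mathbb C)$. As $\omega$ is open, the circle lies in the image of a bounded disc. The maximum principle and (5) give
$$
\max_{|w|\le R}|G_\nu(w)|\le C_R\|\nu\|.
$$
The factorization and this bound extend to $\mathcal V$ by continuity. Differentiation gives the identity in (6).

Since $p>0$, $G'$ has no zero on $\omega(\mathbb R)$. Write $G'=PQ$, where the polynomial $P$ collects any zeros at $w_\pm$. Then $Q$ has no zero on the compact set $\Gamma=\omega(\mathbb R)\cup\{w_\pm\}$. We have $0\le G_B'/G'\le1$ on $\omega(\mathbb R)$, so $G_B'/P$ is entire. By linearity and continuity, every $G_\nu'/P$ is entire. Cauchy's estimate on a large circle and the maximum principle bound it by $C\|\nu\|$ on $\Gamma$. Dividing by $Q$ proves the claim.

(iii) $G_\nu$ is nonconstant and $G_\nu(w_+)=\nu(\mathbb R)$. Let $n$ be the multiplicity of this value. ∎

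Integrating (6) over $I$ with $\nu=\nu_B$ proves Theorem 1(b).

## Appendix B: Proof of Theorem 2

Suppose first that $x_m$ is independent of $\mathbf x_{-m}$. Let $\tilde F$ be the distribution function of a new bounded source plus Gaussian noise. Then $h_m=\tilde F^{-1}\circ F$, with the other $h_j$ equal to the identity, solves (2). A constant source and a Bernoulli source give laws that are not affinely related. At least one of these choices makes $h_m$ nonaffine.

Conversely, suppose that $x_m$ is not independent of $\mathbf x_{-m}$. By Theorem 1, it suffices to derive a contradiction from the assumption that channel $m$ is exceptional.

Let $a_k$ be the $m$th entry of $\mathbf a_k$, let $\mathbf b_k$ collect its other entries, and put $\mathcal K=\{k:a_k\ne0\}$. Then
$$
x_m=\sum_{k\in\mathcal K}a_ks_k+e_m,\qquad \mathbf x_{-m}=\mathbf v+\mathbf n,\qquad \mathbf v=\sum_{k\in\mathcal K}\mathbf b_ks_k,
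$$
where $\mathbf n$ is independent of $e_m$ and $(s_k)_{k\in\mathcal K}$ jointly.

*Step 1: For every $k\in\mathcal K$, $\mathbb Ee^{\delta|s_k|}<\infty$ for some $\delta>0$.* Suppose not. For $\delta>0$, set $u(x)=\exp\min(\delta|x|,N)$. By continuity in $N$, we can choose $N=N(\delta)$ so that
$$
\max_{k\in\mathcal K}\mathbb E\,u(a_ks_k)=2.
$$
Since $u(x+x')\le u(x)u(x')$, we have $\mathbb E\,u(x_m)\le2^{K+1}$ for small $\delta$.

Along a sequence $\delta\to0$, one index $k$ attains the maximum. This source has no exponential moment, as otherwise $\mathbb E\,u(a_ks_k)\to1$. By hypothesis, $\mathbf b_k\ne\mathbf 0$.

Choose $L_0$ so that the event $\|\mathbf x-\mathbf a_ks_k\|\le L_0$ has probability at least $1/2$. This event is independent of $s_k$, and on it $u(x_m)\ge e^{-\delta L_0}u(a_ks_k)$. Given $L$, there is $L'$ such that, on this event, $|s_k|>L'$ implies $\|\mathbf x_{-m}\|>L$. By (4),
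$$
\tfrac12e^{-\delta L_0}\big(2-e^{\delta|a_k|L'}\big)\le\mathbb E\big[u(x_m);\,\|\mathbf x_{-m}\|>L\big]\le C\,2^{K+1}\,\mathbb P(\|\mathbf x_{-m}\|>L).
$$
Letting $\delta\to0$ and then $L\to\infty$ gives $1/2\le0$, a contradiction.

*Step 2: $\nu[u]:=\mathbb E[u(\mathbf v);\,z_m\in\cdot\,]$ belongs to $\mathcal V$ whenever $\mathbb E|u(\mathbf v)|<\infty$.* Since $\|\nu[u]\|\le\mathbb E|u(\mathbf v)|$, the functions $u$ with $\nu[u]\in\mathcal V$ form a closed subspace of $L^1$. For small $\mathbf t$, it contains $e^{i\mathbf t^\top\mathbf v}$, whose measure is
$$
\mathbb E\big[e^{i\mathbf t^\top\mathbf x_{-m}};\,z_m\in\cdot\,\big]\big/\,\mathbb Ee^{i\mathbf t^\top\mathbf n}.
$$
If a bounded function $q$ annihilates this subspace, then $\mathbb E[q(\mathbf v)e^{i\mathbf t^\top\mathbf v}]$ vanishes near $\mathbf 0$. It is real analytic by Step 1, so it vanishes everywhere, and $q(\mathbf v)=0$ almost surely. The Hahn–Banach theorem proves the claim.

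As $p_{\nu[u]}(x)/p(x)=\mathbb E[u(\mathbf v)\mid x_m=x]$, the bound in (6) now yields
$$
\mathbb Ee^{\lambda x_m+\mathbf t^\top\mathbf v}\le C\,\mathbb Ee^{\lambda x_m}\,\mathbb Ee^{\mathbf t^\top\mathbf v}. \tag{7}
$$

*Step 3: $\Lambda_k(\lambda):=\log\mathbb Ee^{\lambda s_k}$ is finite on $\mathbb R$ for all $k\in\mathcal K$.* Let $\lambda^*=\sup\{\lambda:\mathbb Ee^{\lambda x_m}<\infty\}$, which is positive by Step 1. Suppose that it is finite. Then it is the corresponding supremum for some $a_ks_k$, and $\mathbf b_k\ne\mathbf 0$ by hypothesis.

Choose a small $\mathbf t$ with $\mathbb Ee^{\mathbf t^\top\mathbf v}<\infty$ and $\mathbf t^\top\mathbf b_k/a_k>0$. Then choose $\lambda\in(0,\lambda^*)$ with $\lambda+\mathbf t^\top\mathbf b_k/a_k>\lambda^*$. The left side of (7) is infinite by independence, while the right side is finite. Hence $\lambda^*=\infty$. Negative $\lambda$ is handled symmetrically.

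*Step 4: A nonzero remainder decays faster than every exponential.* By Steps 2 and 3 and Lemma 2, for every real $\mathbf t$,
$$
\mathbb E\big[e^{\mathbf t^\top\mathbf v}\mid x_m=x\big]=\chi_{\mathbf t}(\omega(x))=c_{\mathbf t}+\varepsilon_{\mathbf t}(x),\qquad c_{\mathbf t}:=\chi_{\mathbf t}(w_+).
$$
Here $\chi_{\mathbf t}$ is meromorphic on $\mathbb C$ and holomorphic at $w_+$, and $\varepsilon_{\mathbf t}$ is real and bounded. The Cauchy–Schwarz inequality gives $c_{\mathbf t}c_{-\mathbf t}\ge1$, so $c_{\mathbf t}>0$.

If every $\chi_{\mathbf t}$ were constant, $x_m$ would be independent of $\mathbf v$, and hence of $\mathbf x_{-m}$. So we may choose $\mathbf t_0$ for which $\chi_{\mathbf t}-c_{\mathbf t}$ vanishes at $w_+$ to the least finite order. For large $x$, $\varepsilon_{\mathbf t_0}(x)$ is nonzero and of constant sign. For each fixed $\mathbf t$, we have $\varepsilon_{\mathbf t}=O(\varepsilon_{\mathbf t_0})$ at $+\infty$. Define
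$$
r_{\mathbf t}(\lambda)=\frac{\mathbb E[\varepsilon_{\mathbf t}(x_m)e^{\lambda x_m}]}{\mathbb Ee^{\lambda x_m}},\qquad r=r_{\mathbf t_0}.
$$
For a large fixed $x_0$, the region $x_m\le x_0$ contributes $O(e^{\lambda x_0})$ to the numerator as $\lambda\to+\infty$. This is negligible compared with $\int_{x_0}^\infty|\varepsilon_{\mathbf t_0}(x)|e^{\lambda x}p(x)\,dx$. Therefore
$$
r(\lambda)\ne0\ \text{ for large }\lambda,\qquad r_{\mathbf t}(\lambda)=O(|r(\lambda)|). \tag{8}
$$

By Step 3, $1-F(x)$ decays faster than every exponential. Lemma 2(iii) and boundedness give $|\varepsilon_{\mathbf t_0}(x)|\le C_Le^{-Lx}$ on $\mathbb R$, for every $L>0$. Thus
$$
|r(\lambda)|\le C_L\,e^{-L\lambda+L^2/2}\,\frac{\mathbb Ee^{(\lambda-L)z_m}}{\mathbb Ee^{\lambda z_m}}=O(e^{-L\lambda})\qquad\text{for every }L>0, \tag{9}
$$
because the last ratio is nonincreasing in $\lambda$ by log-convexity.

*Step 5: Eliminating the ridge terms forbids such decay.* Put $\ell(\lambda,\mathbf t)=\log(1+r_{\mathbf t}(\lambda)/c_{\mathbf t})$. Independence of the sources gives
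$$
\ell(\lambda,\mathbf t)=\sum_{k\in\mathcal K,\ \mathbf b_k\ne\mathbf 0}\big[\Lambda_k(a_k\lambda+\mathbf t^\top\mathbf b_k)-\Lambda_k(a_k\lambda)\big]-\log c_{\mathbf t}.
$$
Each term is annihilated by one finite difference in $(\lambda,\mathbf t)$:

- the $k$th ridge term by the step $(1,\mathbf u_k)$, where $a_k+\mathbf u_k^\top\mathbf b_k=0$;
- the term $\log c_{\mathbf t}$ by the step $(1,\mathbf 0)$;
- the functions of $\lambda$ alone by the step $(0,-\mathbf t_0)$.

The product of these commuting differences annihilates $\ell$. Expand it at $(\lambda,\mathbf t_0)$. The only terms with first argument $\lambda$ are $\ell(\lambda,\mathbf t_0)$ and $\ell(\lambda,\mathbf 0)=0$. All others are $\pm\ell(\lambda+i,\mathbf t)$, with $1\le i\le K+1$ and $\mathbf t$ in a fixed finite set.

By (8) and (9), each $r_{\mathbf t}(\lambda)$ tends to zero. Hence there are $C>1$ and $\lambda_0$, with $r(\lambda_0)\ne0$, such that
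$$
|r(\lambda)|\le C\max_{1\le i\le K+1}|r(\lambda+i)|\qquad(\lambda\ge\lambda_0).
$$
Iteration gives points $\lambda_j\ge\lambda_0+j$ with $|r(\lambda_j)|\ge C^{-j}|r(\lambda_0)|$. This contradicts (9) for $L>\log C$. ∎

## Appendix C: Proof of Theorem 3

Suppose that channel $m$ is exceptional. Dividing by the characteristic function of $\mathbf e_{-m}$ shows that $\mathbb E[e^{i\mathbf t^\top\mathbf z_{-m}};\,z_m\in\cdot\,]\in\mathcal V$ for all $\mathbf t$. These exponentials span a dense subspace of $L^1$. So $\mathcal V$ contains
$$
\mu_J=\mathbb P(z_m\in\cdot\,,\ \mathbf z_{-m}\in J)\qquad\text{for every Borel set }J.
$$

Among these measures are two linearly independent ones, $\mu_1\le\mu_2$, supported in a half-line $(-\infty,N]$:

- In case (a), restrict the law of $z_m$ to $(-\infty,N']$ and to $(-\infty,N]$, where $0<\mathbb P(z_m\le N')<\mathbb P(z_m\le N)$.
- In case (b), reverse the sign of the channel if necessary, which preserves Definition 1. Take for $\mu_2$ the law of $z_m$, and for $\mu_1$ any $\mu_J$ that is not a multiple of it.

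The meromorphic function $\chi=G_{\mu_1}'/G_{\mu_2}'$ takes values in $[0,1]$ on $\omega(\mathbb R)$, so it is holomorphic at $w_+$. Put $\nu=\mu_1-\chi(w_+)\mu_2\ne0$. We have $\mu_2(\mathbb R)-F_{\mu_2}(x)\le1-\Phi(x-N)$. By Lemma 2(iii), there is $c>0$ such that, for large $x$,
$$
|p_\nu(x)|\le C|\omega(x)-w_+|\,p_{\mu_2}(x)\le Ce^{-cx^2}p_{\mu_2}(x).
$$
Define
$$
T_\nu(\zeta)=\int e^{\zeta(z-N)-z^2/2}\,\nu(dz)=\sqrt{2\pi}\,e^{\zeta^2/2-N\zeta}\,p_\nu(\zeta).
$$
For $\operatorname{Re}\zeta\ge0$, we have $|T_\nu|\le\|\nu\|$ and $|T_{\mu_2}|\le1$. Consequently $T_\nu(x)=O(e^{-cx^2})$ as $x\to+\infty$.

For $a>0$, the function $e^{a\zeta}T_\nu(\zeta)$ has exponential type in the right half-plane. It is bounded on the imaginary axis and on the positive real axis. The Phragmén–Lindelöf principle in the two quadrants shows that it is bounded in the half-plane. It is then bounded by its supremum on the imaginary axis, which is at most $\|\nu\|$.

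Letting $a\to\infty$ gives $T_\nu\equiv0$, so $\nu=0$, a contradiction. The channel is not exceptional, and Theorem 1(a) applies. ∎

## Appendix D: Proof of Proposition 1

(a) Let $H=F_\nu$ for a probability measure $\nu$, and let $\mathbf x$ have density
$$
\tfrac12\prod_m2H'(x_m)H(x_m)+\tfrac12\prod_m2H'(x_m)\big(1-H(x_m)\big).
$$
Both $\Phi(x-b)$ and $1-\Phi(x-b)$ are integrals of $\Phi'(x-c)$ over a half-line in $c$. Each product $\Phi'(x-a)\Phi'(x-c)$ is a positive multiple of a normal density of variance $1/2$. So $2H'H$ and $2H'(1-H)$ are location mixtures of such densities. Hence $\mathbf x\overset d=\mathbf z+\mathbf e$ with $\sigma_m^2=1/2$, and we set $\mathbf s=\mathbf A^{-1}\mathbf z$.

The vector $(H(x_m))_m$ has density $2^{M-1}\big[\prod_mu_m+\prod_m(1-u_m)\big]$ on the unit cube. Every pair of its entries is dependent, and its law does not involve $H$. Take $H=\Phi$, and let $\tilde H$ be any non-Gaussian choice. Then $h_m=\tilde H^{-1}\circ H$ solves (2) and is not affine.

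(b) Let $x_m=s+e_m$ for $m=1,2$, where $s$ has support $\mathbb Z$ and $e_m$ is uniform on $[0,1]$. Let $\theta$ be the quantile function of a sum of two independent uniform variables on $[0,1/2]$. The map $h(x)=\lfloor x\rfloor+\theta(x-\lfloor x\rfloor)$ is a nonaffine increasing homeomorphism, and
$$
(h(x_1),h(x_2))\overset d=(s+u_1+\tilde e_1,\ s+u_2+\tilde e_2),
$$
where $u_1,u_2,\tilde e_1,\tilde e_2$ are uniform on $[0,1/2]$ and all five variables are independent. ∎

## Appendix E: Proof of Corollary 1

Theorem 2 in case (a), and Theorem 3(a) in case (b), give $\mathbf D\mathbf x+\mathbf d\overset d=\tilde{\mathbf z}+\tilde{\mathbf e}$. The remaining arguments are classical [1].

(a) Near the origin,
$$
\sum_k\psi_k(\mathbf t^\top\mathbf D\mathbf a_k)-\sum_l\tilde\psi_l(\mathbf t^\top\tilde{\mathbf a}_l)
$$
is a polynomial, where the sums run over the log-characteristic functions of the non-Gaussian sources. Suppose that some direction occurs in only one sum. Finite differences eliminate all other terms, so the corresponding function is a polynomial near $0$. By Marcinkiewicz's theorem, a variable with this property is Gaussian, a contradiction.

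(b) Let $\mathbf q\perp\operatorname{range}\tilde{\mathbf A}$. Then $\mathbf q^\top\mathbf D\mathbf x$ is Gaussian. By Cramér's theorem, so is its independent summand $\mathbf q^\top\mathbf D\mathbf A\mathbf s$, which forces $\mathbf q^\top\mathbf D\mathbf A=\mathbf 0$. Since $\mathbf D\mathbf A$ has rank $K$, the two ranges agree.

The characteristic functions of $\mathbf D\mathbf z+\mathbf d$ and $\tilde{\mathbf z}$ thus have moduli invariant under translation by such $\mathbf q$. Near the origin, their ratio is $\exp\big(\tfrac12\sum_m(D_{mm}^2\sigma_m^2-\tilde\sigma_m^2)t_m^2\big)$. Hence $(D_{mm}^2\sigma_m^2-\tilde\sigma_m^2)q_m=0$ for all $m$. Each row of $\mathbf D\mathbf A$ is a combination of the others, so for each $m$ some such $\mathbf q$ has $q_m\ne0$. The variances therefore agree, and cancelling the Gaussian factor gives $\tilde{\mathbf z}\overset d=\mathbf D\mathbf z+\mathbf d$. ∎
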